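# The Complexity of Probabilistic Deduction for Every Vocabulary of Conditional Constraints over Basic Events

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the complexity of probabilistic deduction with conditional constraints over basic events depends on the probability intervals that may be used, when the graph of the constraints is arbitrary. We answer this for every finite set of rational intervals: deduction is in logarithmic space, NL-complete, P-complete, or coNP-complete, and the case can be read off the endpoints. In detail, lower bounds alone are tractable on all graphs, with a threshold at one half. If no lower bound exceeds one half, then a single edge or cycle yields the tight answer. Any one lower bound strictly between one half and one makes deduction P-complete. Any one interval strictly inside the unit interval, however wide, makes it coNP-complete.

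## 1. Introduction

Uncertain knowledge is often stated with a few fixed quantifiers, such as "all", "most", and "about half". Each quantifier stands for an interval that restricts a conditional probability (Dubois et al., 1992). We call a set of such intervals a *vocabulary*. In this paper, we determine what the choice of vocabulary costs when the tightest entailed bounds are wanted.

Lukasiewicz (1999) shows that this kind of deduction is NP-hard even if all constraints relate two basic events. His reduction uses the intervals $[0,0]$, $[1/3,1/3]$, and $[1,1]$. He then restricts the *graph* of the constraints to a tree and obtains efficient algorithms for arbitrary intervals. We ask the opposite question: which restrictions on the *intervals* give efficient algorithms for arbitrary graphs?

Earlier work mostly restricts structure. Probabilistic satisfiability is NP-complete for clauses with two literals (Georgakopoulos et al., 1988), and it is tractable under suitable conditions on the underlying graph or hypergraph (Andersen & Pretolani, 2001; Ganian et al., 2025). Wald and Globerson (2017) compute tight conditional bounds from tree-structured marginals. Lukasiewicz (2001) analyzes complexity according to the logical form of the events. Amarger et al. (1991) and Heinsohn (1994) give inference rules that apply to arbitrary graphs, without a guarantee of tightness. Closest to our tractability results, Natarajan et al. (2023) use submodularity to solve moment problems with one-sided constraints in polynomial time.

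As our main contribution, we classify all finite vocabularies, in the spirit of Schaefer (1978). To our knowledge, no classification by the admissible numbers has been given before. Already for a single quantifier, all four cases occur:

| Quantifier | Interval | Deduction |
|---|---|---|
| at most $v$ | $[0,v]$ | in L |
| at least $u$, with $0<u\le 1/2$ or $u=1$ | $[u,1]$ | NL-complete |
| at least $u$, with $1/2<u<1$ | $[u,1]$ | P-complete |
| between $u$ and $v$, with $0<u\le v<1$ | $[u,v]$ | coNP-complete |

Thus, the known hardness needs neither point probabilities nor certain knowledge: "between 1% and 99%" is enough. On the tractable side, we give a closed formula for lower bounds of at most one half. We also give linear programs whose size is exponential only in the number of events needed to touch all upper bounds.

Section 2 states the classification. Section 3 presents the deduction techniques, and Section 4 the matching hardness results. Section 5 compares the results with syllogistic logics, and Section 6 concludes. The two longer proofs are in the appendices.

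## 2. Formulating the Classification Problem

### 2.1 Probabilistic Knowledge

We use the semantics of Lukasiewicz (1999). A *world* is a truth assignment to a finite set of *basic events*, and we identify it with its set of true basic events. A *conjunctive event* is a nonempty conjunction of basic events. We write $GH$ for $G\wedge H$.

An interpretation is a probability distribution on the worlds, and $|G|$ denotes the measure of the event $G$. An interpretation satisfies the *conditional constraint* $(H|G)[u_1,u_2]$ iff
$$u_1|G|\le|GH|\le u_2|G|.$$
It is a *model* of a set $KB$ of constraints iff it satisfies all of them. We write $KB\models(F|E)[l_1,l_2]$ iff all models of $KB$ satisfy $(F|E)[l_1,l_2]$. The *tight lower* and *upper bound* for the query $(F|E)$ are the infimum and the supremum of $|EF|/|E|$ over all models with $|E|>0$.

Since the constraints are homogeneous, we may use any finite measure in place of a probability distribution. In particular, we may specify a model by assigning bounded measurable subsets of the real line to the basic events. Such sets can be *interpolated*: if $B\subseteq A$ and $|B|=\rho^j|A|$ with $0<\rho<1$, then there are sets $A=A_0\supseteq\dots\supseteq A_j=B$ with $|A_i|=\rho|A_{i-1}|$.

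A *vocabulary* $\Gamma$ is a set of closed subintervals of $[0,1]$ with rational endpoints. A *knowledge base over $\Gamma$* is a finite set of constraints $(B|A)[u_1,u_2]$ with distinct basic events $A,B$ and $[u_1,u_2]\in\Gamma$. We call $(B|A)[u,1]$ an *arrow* from $A$ to $B$ with label $u$.

### 2.2 Computational Complexity

The problem $\mathrm{Ded}(\Gamma)$ is to decide whether $KB\models(F|E)[l_1,l_2]$. Its input is a knowledge base $KB$ over $\Gamma$, conjunctive events $E$ and $F$, and rationals $l_1,l_2\in[0,1]$ in binary. Since we are interested in tight bounds, $[l_1,l_2]$ need not belong to $\Gamma$. Hardness always refers to logarithmic-space many-one reductions.

**Theorem 2.1** *Let $\Gamma$ be a finite vocabulary. The first applicable case below gives the complexity of $\mathrm{Ded}(\Gamma)$.*

*(1) If all left endpoints are $0$, then it is in L.*

*(2) If $\Gamma\subseteq\{[0,0],[1,1],[0,1]\}$, or if all intervals have the form $[u,1]$ with $u\le1/2$, then it is NL-complete.*

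*(3) If all right endpoints are $1$, then it is P-complete.*

*(4) Otherwise, it is coNP-complete.*

*The hardness results already hold for basic events $E$ and $F$. For infinite $\Gamma$, the problem is in P in cases (1) to (3), and coNP-complete in case (4).*

The proof is assembled in Section 4. We use the fact that sums and products of polynomially many integers can be computed in logarithmic space (Hesse et al., 2002). We also need a standard consequence of linear programming (see Fagin et al., 1990).

**Lemma 2.2** *a) $\mathrm{Ded}(\Gamma)$ is in coNP.*

*b) Let $\Gamma$ be finite. Given $KB$, $E$, $F$, and a rational $t\in(0,1)$, deciding whether some model has $|E|>0$ and $|EF|\le t|E|$ reduces to the complement of $\mathrm{Ded}(\Gamma)$. The same holds with $\ge$ in place of $\le$.*

**Proof.** Let $KB$ have $m$ constraints, whose endpoints have the common denominator $q$. The tight bounds are the optima of $|EF|$ over the nonnegative weights of the worlds, subject to $|E|=1$ and $2m$ inequalities with integer coefficients of absolute value at most $q$. If this program is feasible, then its optima are attained at basic solutions. These use at most $2m+1$ worlds, and their entries have a common denominator of at most $\Delta=(2m+1)!\,q^{2m+1}$. This proves a).

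Let $q'$ be the denominator of $t$. An optimum different from $t$ differs from it by at least $1/(q'\Delta)$. Take a power of two $\varepsilon\le1/(q'\Delta)$ of polynomial bit length. The two questions in b) have a positive answer iff $KB$ does not entail $(F|E)[t+\varepsilon,1]$ and $(F|E)[0,t-\varepsilon]$, respectively. □

### 2.3 Motivating Example

Suppose that at least 90% of the library users ($E$) are students ($T$), that at least 90% of the students hold a campus card ($F$), and that at least 90% of the card holders use the library. How many library users must hold a card?

After deleting any one of the three constraints, the tight lower bound is $0$. Together, they entail the bound $729/910\approx0.80$ by Lemma 3.3 below. It is attained with $F\subseteq T$, $|T|=900$, $|F|=810$, $|E|=910$, $|ET|=819$, and $|EF|=729$. Hence, a cycle of lower bounds can carry information that none of its subtrees carries.

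## 3. Probabilistic Deduction

### 3.1 Upper Bounds and Classical Knowledge

**Theorem 3.1** *If all left endpoints in $\Gamma$ are $0$, then $\mathrm{Ded}(\Gamma)$ is in L.*

**Proof.** Call a set of basic events *blocked* if it contains both events of a constraint with interval $[0,0]$. Blocked worlds have measure zero in all models. Adding mass to the world $\{A\}$ increases $|A|$, but no $|AB|$ with $B\ne A$. So every measure on unblocked worlds becomes a model after adding enough mass to the singleton worlds.

If $E$ is blocked, then every constraint with premise $E$ is entailed. Assume that it is not. If all events of $F$ occur in $E$, then both tight bounds are $1$. Otherwise, the world $E$ and the singletons show that the tight lower bound is $0$, and there are three cases for the tight upper bound.

- If $EF$ is blocked, then it is $0$.
- Otherwise, if $E$ has at least two basic events, then it is $1$, by the world $EF$ and the singletons.
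- Otherwise, it is the minimum $v^*$ of $1$ and all $v$ with $(B|E)[0,v]\in KB$ for some $B$ in $F$. This is attained by mass $v^*$ on $EF$, mass $1-v^*$ on $\{E\}$, and enough mass on the other singletons.

All these tests need only logarithmic space. □

**Theorem 3.2** *If $\Gamma\subseteq\{[0,0],[1,1],[0,1]\}$, then $\mathrm{Ded}(\Gamma)$ is in NL.*

**Proof.** Read $(B|A)[1,1]$ as $\neg A\vee B$ and $(B|A)[0,0]$ as $\neg A\vee\neg B$. The models are the measures on the worlds that satisfy these clauses. So the answer is determined by whether the clauses are satisfiable together with $EF$, and together with $E\wedge\neg B$ for some $B$ in $F$. These are instances of 2SAT, which is in $\mathrm{NL}=\mathrm{coNL}$ (see Papadimitriou, 1994). □

### 3.2 Lower Bounds of at Most One Half

We start with an inference rule for cycles. Its equality case is also the key to coNP-hardness.

**Lemma 3.3** *Let $d\ge1$, let $u_0,\dots,u_d,c\in(0,1)$, and let $\pi=u_1\cdots u_d$. Let $C_{-1}=E,C_0,\dots,C_d=F$ be events with $|C_{i-1}C_i|\ge u_i|C_{i-1}|$ for $0\le i\le d$, and with $|EF|\ge c|F|$. Then*
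$$|EF|\ \ge\ \frac{c\,\pi u_0}{1-\pi+c\,\pi}\,|E|. \tag{1}$$
*If equality holds, then $|C_i\setminus C_{i-1}|=0$ and $|C_i|=u_i|C_{i-1}|$ for $1\le i\le d$.*

**Proof.** Let $\gamma_i=|C_i\setminus C_{i-1}|$. Then $|C_i|\ge u_i|C_{i-1}|+\gamma_i$ and $\sum_i\gamma_i\ge|F\setminus E|$. Hence,
$$|F|\ \ge\ \pi u_0|E|+\sum_{i=0}^d u_{i+1}\cdots u_d\,\gamma_i\ \ge\ \pi u_0|E|+\pi\,(|F|-|EF|).$$
Thus $(1-\pi)|EF|/c\ge(1-\pi)|F|\ge\pi u_0|E|-\pi|EF|$, which is (1). Equality in (1) forces equality in every step. Since $u_{i+1}\cdots u_d>\pi$ for $i\ge1$, it forces $\gamma_i=0$ for these $i$. □

If no label exceeds one half, then one application of this rule is enough on every graph. Arrows with label $0$ are vacuous, and we omit them.

**Theorem 3.4** *Let $KB$ consist of arrows with labels in $(0,1/2]$. The tight upper bound for $(F|E)$ is $1$. The tight lower bound is as follows.*

*a) It is $1$ if all basic events of $F$ occur in $E$.*

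*b) Otherwise, it is $0$ if $EF$ has at least three basic events.*

*c) Otherwise, we may assume that $E$ and $F$ are distinct basic events. Let $a$ and $c$ be the greatest labels of arrows from $E$ to $F$ and from $F$ to $E$, respectively, or $0$ if there is no such arrow. The tight lower bound is the maximum of $a$ and all values $c\pi u_0/(1-\pi+c\pi)$, where $u_0,\dots,u_d$ are the labels of a path from $E$ to $F$ with $d\ge1$, and $\pi=u_1\cdots u_d$.*

*Moreover, $\mathrm{Ded}(\Gamma)$ is in NL for every finite vocabulary $\Gamma$ of intervals $[u,1]$ with $u\le1/2$.*

**Proof.** The world in which all events are true gives the upper bound, and a) is immediate.

b) Choose three basic events of $EF$, at least one of which is not in $E$. Take three points of equal mass. Let the $i$-th chosen event miss just the $i$-th point, and let all other basic events contain all points. All conditional probabilities between basic events are at least $1/2$, while $|E|>0$ and $|EF|=0$.

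c) Let $z\le1/2$ be the stated maximum. It is a lower bound by Lemma 3.3. Let $e$ be the maximum of $0$ and all $(\pi u_0-z)/(1-\pi)$ over the same paths, and let $f=z+e$. Then $e\le1/2$, and every path satisfies
$$f\ \ge\ \pi(u_0+e). \tag{2}$$
The inequality $z(1-\pi+c\pi)\ge c\pi u_0$ is equivalent to $(1-c)z\ge c(\pi u_0-z)/(1-\pi)$. Hence, $z\ge cf$.

For a basic event $A\notin\{E,F\}$, let $\pi(A)\le 1/2$ be the greatest product of labels along a path from $A$ to $F$ that avoids $E$. Let $x_A=\min(1+e,f/\pi(A))$, or $x_A=1+e$ if there is no such path. Then $x_A\ge\min(1+e,2f)\ge\max(f,2e)$. Define
$$E=[e,1+e),\qquad F=[0,f),\qquad A=[0,x_A).$$
We have $|E|=1$ and $|EF|=z$, so the arrows between $E$ and $F$ hold. Consider any other arrow, with label $u$, where $A,B\notin\{E,F\}$.

- From $F$ to $A$: we have $F\subseteq A$.
- From $A$ to $F$: we have $\pi(A)\ge u$, and so $ux_A\le f$.
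- From $A$ to $E$: we have $|AE|=x_A-e\ge x_A/2$.
- From $E$ to $A$: the value $|EA|=x_A-e$ is $1$, or it is $f/\pi(A)-e\ge u$ by (2).
- From $A$ to $B$: if $x_B=1+e$, then $A\subseteq B$. Otherwise, $\pi(A)\ge u\pi(B)$ gives $\min(x_A,x_B)\ge ux_A$.

So we have a model, and $z$ is tight.

For membership in NL, guess a walk from $E$ to $F$ whose length is at most the number of basic events. Store only its first label and how often each of the finitely many labels occurs afterwards. The bound (1) is valid for every walk, and it can be compared with $l_1$ in logarithmic space. □

### 3.3 Arbitrary Lower Bounds

Making events nested preserves their sizes and maximizes all their intersections at once. This is the classical comonotone rearrangement (Lorentz, 1953), which also underlies the submodular approach of Natarajan et al. (2023). We apply it separately within a few cells on which the query is decided.

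**Theorem 3.5** *Let $KB$ have $n$ basic events and $m$ constraints. Let $\mathcal S$ be a set of $k$ basic events that contains the premise or the conclusion of each constraint with right endpoint below $1$. Let $EF$ have $p$ basic events. The tight bounds for $(F|E)$ are the optima of two linear programs with $O(2^kp(n+m))$ variables and inequalities. In particular, $\mathrm{Ded}(\Gamma)$ is in P if all right endpoints in $\Gamma$ are $1$.*

**Proof.** List the basic events of $EF$ as $B_1,\dots,B_p$, those of $E$ first. Conjoin each of the events $B_1\cdots B_{i-1}\wedge\neg B_i$ for $1\le i\le p$, and the event $B_1\cdots B_p$, with each truth assignment to $\mathcal S$. Call the consistent results *cells*. The cells partition the worlds, and both $E$ and $EF$ are unions of cells.

For each cell $K$, take variables $0\le x_{K,A}\le w_K$ for all basic events $A$. Require $x_{K,A}=w_K$ if $K$ implies $A$, and $x_{K,A}=0$ if $K$ implies $\neg A$. For each $(B|A)[u_1,u_2]\in KB$, take variables $z_{K,A,B}$ with
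$$\max(0,\,x_{K,A}+x_{K,B}-w_K)\le z_{K,A,B}\le\min(x_{K,A},x_{K,B}), \tag{3}$$
$$u_1\sum_Kx_{K,A}\ \le\ \sum_Kz_{K,A,B}\ \le\ u_2\sum_Kx_{K,A}.$$
Require that the $w_K$ of the cells in $E$ sum to $1$. Minimize or maximize the sum of the $w_K$ over the cells in $EF$.

A model with $|E|=1$ gives a solution with value $|EF|$ by $w_K=|K|$, $x_{K,A}=|KA|$, and $z_{K,A,B}=|KAB|$.

Conversely, given a solution, represent the cells by disjoint intervals of lengths $w_K$. Within the interval of $K$, let $A$ be the initial segment of length $x_{K,A}$. Then $|E|=1$, the objective equals $|EF|$, and
$$|A|=\sum_Kx_{K,A},\qquad|AB|=\sum_K\min(x_{K,A},x_{K,B})\ge\sum_Kz_{K,A,B}.$$
So all lower bounds hold. If $u_2<1$, then every cell decides $A$ or $B$. The two bounds in (3) then coincide, so the last inequality is an equality, and the upper bound holds as well. □

## 4. Hardness of Probabilistic Deduction

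**Theorem 4.1** *If $\Gamma$ contains $[u,1]$ with $u>0$, then $\mathrm{Ded}(\Gamma)$ is NL-hard.*

**Proof.** We reduce from reachability between vertices $s$ and $t$ of a loopless directed graph with $n$ vertices. Turn each edge into an arrow with label $u$. Add new events $E$ and $F$, and such arrows from $E$ to $s$, from $t$ to $F$, and from $F$ to $E$.

If $t$ is reachable from $s$, then all models have $|EF|\ge u|F|\ge u^{n+2}|E|$. Otherwise, the world of all events reachable from $E$ gives a model with $|E|>0=|EF|$. So it suffices to ask whether $(F|E)[u^{n+2},1]$ is entailed. □

Above one half, two arrows with label $u$ that leave the same event $S$ force their targets to overlap in measure at least $(2u-1)|S|$. This lets us bound the size of one event in terms of a weighted mean of the sizes of two others, and thereby simulate Horn rules.

**Theorem 4.2** *If $\Gamma$ contains $[r,1]$ and $[u,1]$ with $0<r<1$ and $1/2<u\le1$, where $r=u$ is allowed, then $\mathrm{Ded}(\Gamma)$ is P-hard.*

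**Proof.** See Appendix A. □

A vocabulary such as $\{[0.01,0.99]\}$ expresses neither inclusion nor disjointness. However, a model that attains the bound of Lemma 3.3 must have exact inclusions along the cycle. Many cycles can be made tight at once, and upper bounds then express a coloring problem.

**Theorem 4.3** *Suppose that $\Gamma$ has a positive left endpoint and a right endpoint below $1$, and that $\Gamma\not\subseteq\{[0,0],[1,1],[0,1]\}$. Then $\mathrm{Ded}(\Gamma)$ is coNP-hard.*

**Proof.** See Appendix B. □

**Proof of Theorem 2.1.** Case (1) is Theorem 3.1. In case (2), $\Gamma$ contains some $[u,1]$ with $u>0$, so Theorems 3.2, 3.4, and 4.1 apply. In case (3), the failure of case (2) yields a left endpoint in $(0,1)$ and a left endpoint above $1/2$. So Theorems 3.5 and 4.2 apply. Case (4) follows from Lemma 2.2 a) and Theorem 4.3. For infinite $\Gamma$, note that Theorems 3.1, 3.2, and 3.5 and Lemma 2.2 a) do not assume finiteness, and that Theorem 4.3 uses at most two intervals. □

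## 5. Comparison with Syllogistic Logics

Endrullis and Moss (2019) show that the logic of "all", "some", and "most" is decidable in polynomial time. There, "most" means strictly more than half, and conclusions use the same quantifiers as premises. Our queries ask for the best entailed proportion, and our classification covers all closed rational intervals.

Lai et al. (2016) characterize the directed graphs whose edges are exactly the true statements "more than a fraction $u$ of the $A$ are $B$" about some family of sets. Their characterization is the same for all $u\in(0,1)$. In contrast, Theorem 2.1 shows that the complexity of tight bounds changes at $u=1/2$, unless $\mathrm{NL}=\mathrm P$.

Lai et al. also show that satisfiability for Boolean combinations of "most" statements is NP-complete, and Pratt-Hartmann (2008) proves NP-completeness for syllogisms with absolute counts. These results use Boolean connectives and cardinalities, respectively. Theorem 4.3 needs neither.

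## 6. Summary and Conclusions

We classified deduction with conditional constraints over basic events for every finite vocabulary. Lower bounds alone and upper bounds alone are tractable on arbitrary graphs. Every combination of the two is coNP-complete, except for the classical combination of "all" and "no".

The classification also bears on the choice between inference rules and linear programming. For lower bounds up to one half, one rule applied to one cycle is globally complete. Above one half, small linear programs are still complete, but no comparable search for a best path can replace them unless $\mathrm{NL}=\mathrm P$.

Our hardness results concern exact bounds, and the queries in the reductions have polynomially many bits. We leave open the complexity of approximating tight bounds within a constant error. We also leave open the classification when both directions of every edge must be constrained.

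## Appendix A. Proof of Theorem 4.2

We reduce from the following P-complete problem (Cook, 1974; Jones & Laaser, 1976). Given a set of atoms, some of which are facts, a set of rules $x\leftarrow y\wedge z$, and a goal $x^*$, decide whether $x^*$ is derivable. We add the rules $x\leftarrow x\wedge x$ for all atoms $x$. Let $N$ be twice the number of atoms.

**Signals and gates.** The *signals* are $S_0=S_{x^*,0}$ and $S_{x,i}$ for all atoms $x$ and *levels* $1\le i\le N$. A *gate* $(S;S',S'')$ has the output $S$ and the inputs $S'$ and $S''$. The gates are:

- $(S_{x,i};S_{y,i+1},S_{z,i+2})$ for even $i<N$ and each rule $x\leftarrow y\wedge z$, where $x=x^*$ if $i=0$;
- $(S_{x,i};S_{x,i+1},S_{x,i+1})$ for odd $i$.

Call $S_{x,i}$ *true* iff $x$ is derivable within $\lfloor(N-i)/2\rfloor$ rounds of rule applications. On level $N$, the true signals are the facts. A signal on a smaller level is true iff one of its gates has two true inputs. Finally, $S_0$ is true iff $x^*$ is derivable.

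**Constants.** Let $\kappa=2u-1$. Fix $h\ge1$ such that $\theta=r^h\le\kappa r(1-r)/6$, and let $\varepsilon_i=\kappa\theta^{i+2}$. Define $\tau_0=0$ and, for even $i<N$, define $\tau_{i+1}$ and $\tau_{i+2}$ by
$$\varepsilon_{i+1}(1+\tau_i)=r\tau_{i+1}+(1-r)\tau_{i+2},\qquad\varepsilon_{i+2}(1+\tau_{i+1})=\tau_{i+2}. \tag{4}$$
Explicitly,
$$\tau_{i+1}=\frac{\varepsilon_{i+1}(1+\tau_i)-(1-r)\varepsilon_{i+2}}{r+(1-r)\varepsilon_{i+2}}.$$
The denominator lies in $[r,1]$. So induction gives $\varepsilon_i/2\le\tau_i\le2\varepsilon_i/r\le1$ for all $i\ge1$. Define $b,\delta>0$ by
$$b+\delta=r,\qquad\delta=b\,\varepsilon_{N+1}(1+\tau_N).$$
The number $\tau_N$ is a composition of affine maps evaluated at $0$, and thus a sum of products of explicit rationals. Hence, $\delta$ is computable in logarithmic space.

**The knowledge base.** A *link* of length $j$ from $A$ to $B$ is a path of $j$ arrows with label $r$ and new inner events. It entails $|B|\ge r^j|A|$. By interpolation, it can be satisfied whenever $B\subseteq A$ and $|B|=r^j|A|$.

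The signals are basic events, as are $E$ and $F$. We write $A\to_uB$ for an arrow with label $u$. The knowledge base consists of:

1. $S\to_uF$ for every signal $S$.
2. $S\to_uE$ for every true signal $S$ on level $N$.
3. For every gate $(S;S',S'')$ with inputs on levels $j'$ and $j''$: two new events $C$ and $M$, the arrows $E\to_rC\to_rM$ and $S\to_uM$, a link of length $h(j'+3)-1$ from $M$ to $S'$, and a link of length $h(j''+3)$ from $C$ to $S''$.
4. A new event $C_0$, the arrow $E\to_rC_0$, and a link of length $3h$ from $C_0$ to $S_0$.

We show that a model with $|E|=1$ and $|EF|\le\delta$ exists iff $S_0$ is false. The theorem then follows from Lemma 2.2 b).

The *value* $\alpha(S)$ of a signal on level $i$ is defined by
$$|S|=\theta^{i+3}b\,(1+\alpha(S)),\quad\text{that is,}\quad\kappa|S|=b\,\varepsilon_{i+1}(1+\alpha(S)).$$
For a gate with output on level $i$, write $\alpha,\alpha',\alpha''$ for the values of $S,S',S''$, and consider the inequality
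$$\varepsilon_{i+1}(1+\alpha)\ \le\ r\alpha'+(1-r)\alpha''. \tag{5}$$
By (4), it is an equality if each of the three signals has the value $\tau_j$ of its level $j$.

**If such a model exists, then $S_0$ is false.** The arrows $S\to_uF$ and $S\to_uG$ entail $|GF|\ge\kappa|S|$. For a true signal on level $N$, this gives $\kappa|S|\le\delta$, and so $\alpha(S)\le\tau_N$.

For a gate, we get $|MF|\ge\kappa|S|$ and $|ME|\ge|CE|-|C\setminus M|\ge r-(1-r)|C|$. Hence,
$$|M|\ \ge\ |ME|+|MF|-\delta\ \ge\ b-(1-r)|C|+\kappa|S|.$$
The links give $|M|\le rb(1+\alpha')$ and $|C|\le b(1+\alpha'')$. Substituting yields (5). By downward induction on $i$, every true signal on level $i$ has value at most $\tau_i$. But item 4 gives $|S_0|\ge\theta^3r>\theta^3b$, so $\alpha(S_0)>0=\tau_0$. Thus, $S_0$ is false.

**If $S_0$ is false, then such a model exists.** Give each signal on level $i$ the value $\tau_i$ if it is true, and $\tau_i+\varepsilon_i$ if it is false. Every signal, including $S_0$, then satisfies
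$$\varepsilon_i/2\ \le\ \alpha(S)\ \le\ 3\varepsilon_i/r\ \le\ r/2. \tag{6}$$

All gates satisfy (5). This is clear if the output is true. If it is false, then the left side exceeds its value in (4) by $\varepsilon_i\varepsilon_{i+1}\le\theta\varepsilon_{i+2}\le r(1-r)\varepsilon_{i+2}$. Some input is false as well, so the right side exceeds its value in (4) by at least $\min(r,1-r)\,\varepsilon_{i+2}$.

All gates also satisfy $\alpha'\ge\alpha''$. For odd $i$, the inputs coincide. For even $i$, (6) gives $\alpha''\le3\theta\varepsilon_{i+1}/r\le\varepsilon_{i+1}/2\le\alpha'$.

Let $s$ be the size that corresponds to the value of a signal $S$ on level $i$. Then $s\le2b\theta\varepsilon_i/\kappa$ and $\delta\le2b\theta\varepsilon_N$. So (6) and the choice of $\theta$ give
$$s\ \le\ rb\,\alpha(S)\ \le\ rb/2,\qquad\delta\ \le\ b\,\alpha(S). \tag{7}$$

Write $\langle x,y\rangle$ for the interval $[-x,y]$, with *left arm* $x$ and *right arm* $y$. Intersections are formed by taking the minimum of each arm. Define
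$$E=\langle1-\delta,\delta\rangle,\qquad F=\langle0,1\rangle,\qquad S=\langle(1-u)s,\,us\rangle,\qquad C_0=\langle b,\,b\,\alpha(S_0)\rangle,$$
and, for each gate,
$$C=\langle b,\,b\alpha''\rangle,\qquad M=\big\langle b(r-(1-r)\alpha''),\ b(r\alpha'+(1-r)\alpha'')\big\rangle.$$
Then $|E|=1$, $|EF|=\delta$, $|C|=b(1+\alpha'')$, and $|M|=rb(1+\alpha')$. We check the constraints.

- We have $|SF|=us$.
- A true signal on level $N$ has $\kappa s=\delta$. So $|SE|=(1-u)s+\kappa s=us$.
- By (7), $|EC|=|EC_0|=b+\delta=r$.
- Since $\alpha'\ge\alpha''$, we have $|CM|=b(r-(1-r)\alpha'')+b\alpha''=r|C|$.
- The left arm of $M$ is at least $rb/2\ge s$, and its right arm is at least $\kappa s$ by (5). So $|SM|\ge(1-u)s+\kappa s=us$.
- By (7), $S'\subseteq M$, $S''\subseteq C$, and $S_0\subseteq C_0$. The ratios of the sizes are $\theta^{j'+3}/r$, $\theta^{j''+3}$, and $\theta^3$. So all links can be satisfied. □

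## Appendix B. Proof of Theorem 4.3

If no single interval has both a positive left endpoint and a right endpoint below $1$, then every interval has the form $[u,1]$ or $[0,v]$. So the assumptions yield one of four cases:

- (a) $[u,v]\in\Gamma$ with $0<u\le v<1$;
- (b) $[u,1],[0,v]\in\Gamma$ with $u,v\in(0,1)$;
- (c) $[u,1],[0,0]\in\Gamma$ with $u\in(0,1)$, where we set $v=1-u$;
- (d) $[1,1],[0,v]\in\Gamma$ with $v\in(0,1)$.

Let $\rho=u$ in cases (a) to (c), and $\rho=v$ in case (d).

**Steps and caps.** In cases (a) to (c), a *step* from $A$ to $B$ is the constraint on $(B|A)$ with the interval whose left endpoint is $u$. In case (d), it is the pair $(A|B)[1,1]$ and $(B|A)[0,v]$. A step is *exact* if $|B\setminus A|=0$ and $|B|=\rho|A|$. Exact steps satisfy their constraints. In this appendix, a *link* is a path of steps with new inner events.

In cases (a), (b), and (d), a *cap* from $X$ to $A$ is the constraint on $(A|X)$ with the interval whose right endpoint is $v$. In case (c), it is the pair $(Y|X)[u,1]$ and $(A|Y)[0,0]$ with a new event $Y$. A cap entails $|X\setminus A|\ge(1-v)|X|$. It can be satisfied whenever equality holds, using $Y=X\setminus A$ in case (c).

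**The graph.** We reduce from 3-colorability of a graph $H$ with $n\ge2$ vertices. Let $\lambda=\lceil1/(1-v)\rceil$. For $j\ge1$, put
$$s=(1-v)\rho^j,\qquad k=\lfloor(1-v\rho^j)/s\rfloor.$$
Take the least $j$ with $k\ge3\lambda n$ and $s\le1/\rho-1$. Then $j=O(\log n)$, $k=O(n)$, and
$$v\rho^j+ks\ \le\ 1\ <\ v\rho^j+(k+1)s\ \le\ (k+\lambda)s. \tag{8}$$

Let $H'$ be the Cartesian product of $H$ with a triangle, which is also the graph behind the reduction of Lukasiewicz (1999). Its vertices are the pairs $(x,i)$ with $x$ in $H$ and $i\in\mathbb Z_3$. Two distinct pairs $(x,i)$ and $(y,i')$ are adjacent iff $x=y$, or $i=i'$ and $xy$ is an edge of $H$. A 3-coloring $\chi$ of $H$ gives the 3-coloring $\chi(x)+i$ of $H'$. An independent set of size $n$ in $H'$ gives a 3-coloring of $H$.

Let $G$ consist of $\lambda n$ copies of $H'$ and $k-3\lambda n$ single vertices, with all edges between different parts added. If $H$ is 3-colorable, then $G$ is $k$-colorable.

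Suppose that $H$ is not 3-colorable. Let $(S_w)$ be events indexed by the vertices of $G$, with $|S_w|\ge s$ and with $|S_wS_{w'}|=0$ for adjacent $w,w'$. Within a copy of $H'$, almost every point lies in at most $n-1$ of the $3n$ events. Events from different parts overlap only in null sets. Hence,
$$\Big|\bigcup_wS_w\Big|\ \ge\ \lambda n\cdot\frac{3ns}{n-1}+(k-3\lambda n)s\ >\ (k+\lambda)s\ >\ 1. \tag{9}$$

**The knowledge base.** Fix $h\ge1$ with $\rho^h\le v$, and let $d=1+j+h$. Take basic events $T$, $R$, $F$, and $A_w,X_w$ for all vertices $w$ of $G$. Let $KB_0$ consist of:

- steps from $T$ to $R$ and to each $A_w$;
- links of length $j$ to each $X_w$, one from $R$ and one from $A_{w'}$ for each neighbor $w'$ of $w$;
- links of length $h$ from each $X_w$ to $F$;
- caps from each $X_w$ to $A_w$.

Since $G$ has no isolated vertices, every step lies on a path of $d$ steps from $T$ to $F$.

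**Lemma B.1** *$KB_0$ has a model with $|T|>0$ in which all steps are exact iff $H$ is 3-colorable.*

**Proof.** Scale such a model so that $|R|=1$. Then $|X_w|=\rho^j$, and the caps show that $S_w=X_w\setminus A_w$ has measure at least $s$. Up to null sets, $S_w$ lies in $R$ and in $A_{w'}$ for each neighbor $w'$ of $w$. So $|S_wS_{w'}|=0$ for adjacent vertices, and $|\bigcup_wS_w|\le1$. By (9), $H$ is 3-colorable.

Conversely, let $\chi$ be a $k$-coloring of $G$. Choose sets $R\subseteq T$ on the line with $|R|=1$ and $|T|=1/\rho$. By (8), $R$ contains disjoint sets $K,Q_1,\dots,Q_k$ with $|K|=v\rho^j$ and $|Q_i|=s$. Choose $Z\subseteq T\setminus R$ with $|Z|=s$, and $F\subseteq K$ with $|F|=\rho^{j+h}$. Define
$$A_w=(R\setminus Q_{\chi(w)})\cup Z,\qquad X_w=K\cup Q_{\chi(w)}.$$
Then $|A_w|=1$, $|X_w|=\rho^j$, and $|X_w\setminus A_w|=(1-v)|X_w|$. Moreover, $X_w\subseteq A_{w'}$ for adjacent $w,w'$. So the caps can be satisfied, and interpolation makes all steps exact. □

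**The query in case (d).** Every step from $A$ to $B$ entails $|B\setminus A|=0$ and $|B|\le v|A|$. So a model of $KB_0$ with $|T|>0$ has $|TF|\ge v^d|T|$ iff all its steps are exact. Lemmata B.1 and 2.2 b) complete the proof.

**The query in cases (a) to (c).** Extend $KB_0$ by a new event $E$ and by constraints on $(T|E)$ and $(E|F)$, both with the interval whose left endpoint is $u$. Let
$$t=\frac{u^{d+2}}{1-u^d+u^{d+1}}.$$

Consider a model with $|E|>0$ and $|EF|\le t|E|$. It has $|T|>0$, and it attains equality in Lemma 3.3 for every path of steps from $T$ to $F$. So all steps of $KB_0$ are exact, and $H$ is 3-colorable.

Conversely, let $H$ be 3-colorable, and take the model constructed in Lemma B.1, where $|F|=u^d|T|$. Let $E$ consist of $T\setminus F$, a subset of $F$ of measure $u|F|$, and a set outside $T$ chosen so that $|ET|=u|E|$. Both new conditional probabilities equal $u$, so both new constraints hold. Furthermore,
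$$|EF|=u^{d+1}|T|,\qquad u|E|=(1-u^d+u^{d+1})\,|T|.$$
Hence, $|EF|=t|E|$. Lemma 2.2 b) completes the proof. □
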